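\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[fleqn]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\newcommand{\Un}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Sp}{\mathcal{S}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\title{On the Pool Sizes of Optimal Binomial Group Testing Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Optimal group sizes are known for several particular group testing schemes. We
bound them for the schemes that minimize the expected number of tests among
\emph{all} adaptive schemes. We assume that $N$ objects are bad independently
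with a known probability $p<(3-\sqrt5)/2$, that tests are error free, and that
every object must be classified with certainty. For every $N$, the first pool of
every optimal scheme has size between $\min\{N,c/p\}$ and $(1+o(1))\ln(1/p)/p$,
where $c>0$ is an absolute constant and $o(1)\to0$ as $p\to0$, uniformly in $N$.
At any stage, a pool of $k$ unclassified objects, one of which has been in $m$
earlier tests, satisfies $(1-p)^{-k}\le(1-p)^{-1}+mp^{-1}+p^{-2}$. It follows
that, for a fixed $p$, the extra cost per object of limiting the pool size to $K$
is at most doubly exponentially small in $K$.
\end{abstract}

\section{Introduction}\label{s:intro}

Consider a population of $N$ objects, each of which is bad with probability $p$
and good with probability $q=1-p$, independently of the others. Any set of objects
can be pooled and tested at once, and the result is positive if and only if the
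pool contains a bad object. The binomial Group Testing (GT) problem, which goes
back to Dorfman \cite{dorfman}, asks to classify all the objects with the smallest
expected number of tests.

The first question raised about any GT scheme is how many objects should go into a
pool. The answer is known as the \emph{optimal configuration} of the scheme.
Samuels \cite{samuels} found it for the Dorfman scheme. Čižikovienė and Skorniakov
\cite{cs} found it for the modified Dorfman scheme and for the Sterrett scheme,
confirming two conjectures of Malinovsky and Albert \cite{ma}. In these three
cases it has the order $p^{-1/2}$. For the best nested scheme in a large
population, it has the order $p^{-1}$ \cite{zp,aldridge}.

These results rest on a formula for the expected number of tests. No such formula
is available for the best scheme of all, which is unknown for general $N$ and $p$
(see \cite{ma,ms}). Such a scheme may use overlapping pools, may leave many
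positive pools unresolved at the same time, and may change entirely when $N$ grows
by one. To our knowledge, it has not even been shown that, for every fixed $p$,
its first pool stays bounded as $N\to\infty$.

In this note we bound the pools of optimal schemes without finding the schemes. We
determine the size of the first pool up to a factor of order $\ln(1/p)$, uniformly
in $N$. In particular, this size is $p^{-1+o(1)}$ as $p\to0$ whenever $N\ge1/p$.
We also show that every pool containing a previously untested object has a size
bounded in terms of $p$ alone. A pool of a much larger size $k$ can occur only if
each of its members has already been tested a number of times that is exponential
in $k$.

Section \ref{s:results} fixes the setting, reviews earlier work and states the
results. Section \ref{s:conclusions} gives some consequences and says what remains
open. The proofs are collected in Appendix \ref{a:proofs}.

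\section{Task related background and results}\label{s:results}

\subsection{Notions and assumptions}

Throughout, the prevalence $p\in\bigl(0,\frac{3-\sqrt5}{2}\bigr)$ is known, the
tests are error free, and $X$ stands for the random set of bad objects. Objects
that are bad independently with probability $p$ are called \emph{binomial}. A
\emph{contaminated set} is a set of binomial objects conditioned to contain a bad
one. An object is \emph{cleared} once it has been in a negative pool.

\subsection{The schemes}

A \emph{scheme} is a finite binary tree whose internal nodes are labelled by pools
and whose edges correspond to test results. Different values of $X$ must lead to
different leaves. There are no other restrictions. We write $V(N)$ for the minimal
expected number of tests, with $V(0)=0$, and call a scheme \emph{optimal} if it
attains $V(N)$. The minimum over the schemes whose pools have at most $K$ objects
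is denoted by $V_K(N)$.

Cleared objects do not affect any result, so we always leave them out of later
pools. An optimal scheme never performs a test whose result can be inferred. Its
pools therefore consist of unclassified objects only.

The schemes treated in \cite{samuels,cs} begin by testing a whole batch, and their
configuration is the size of that batch. Accordingly, we call the size of the
first pool of an optimal scheme an \emph{optimal configuration} and denote it by
$k_{opt}=k_{opt}(N,p)$. It need not be unique, and our statements apply to each of
its values.

\subsection{Previous work and our results}\label{ss:previous}

The range of $p$ chosen above comes from the following classical result.

\begin{thm}[Ungar \cite{ungar}]\label{t:ungar}
For $N\ge2$, individual testing is optimal if and only if the prevalence is at
least $\frac{3-\sqrt5}{2}$.
\end{thm}

Below this cut-off point, few properties of optimal schemes have been established.
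Yao and Hwang proved that $V(N)$ is monotone in $p$ \cite{yh-mono} and studied
when objects should be tested individually \cite{yh-ind}. The known statements
about pool sizes concern restricted classes of schemes. Zimmerman \cite{zimmerman}
showed that the best hierarchical scheme needs no pool larger than $\ln p/\ln q$.
The best nested scheme of Sobel and Groll \cite{sg} tests pairs when
$p\ge1-1/\sqrt2$ \cite{yh-nested}. In an infinite population it starts from pools
of size $\lceil\ln(1+q)/\ln(1/q)\rceil\approx(\ln2)/p$ \cite{zp,aldridge}.
However, nested schemes are not optimal in general \cite{sobel}.

Information theory suggests that the two results of a test should be about equally
likely, which points to pools of size about $(\ln 2)/p$. A comparison with the
entropy bound does not prove this for any particular test. The best nested scheme
exceeds that bound by an amount proportional to $N$, whereas a badly chosen pool
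wastes at most one test.

Our first result applies to every test of every optimal scheme.

\begin{prop}\label{p:pool}
Suppose that, at some node, an optimal scheme tests a pool of $k$ objects, and
that one of these objects has been in $m$ earlier pools. Then
\begin{equation}\label{e:main}
  q^{-k}\le\frac1q+\frac mp+\frac1{p^2}.
\end{equation}
In particular, whatever $N$ is, the pool in which an object is tested for the
first time has at most
\begin{equation}\label{e:K0}
  K_0(p)=\left\lfloor\frac{\ln(q^{-1}+p^{-2})}{\ln(1/q)}\right\rfloor
\end{equation}
members.
\end{prop}

For the first pool, the upper bound can be improved and supplemented by a lower
one.

\begin{prop}\label{p:first}
There is an absolute constant $c>0$ such that, for all $N\ge1$ and
$p\in\bigl(0,\frac{3-\sqrt5}{2}\bigr)$,
\begin{equation}\label{e:first}
  \min\left\{N,\frac cp\right\}\le k_{opt}(N,p)\le
  \frac{1}{\ln(1/q)}\ln\left(\frac1q+\frac ep\log_2\frac8p\right).
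\end{equation}
\end{prop}

As $p\to0$, the right-hand side of \eqref{e:first} is $(1+o(1))\ln(1/p)/p$. To
first order, it thus coincides with Zimmerman's bound for the hierarchical class.

Proposition \ref{p:pool} leaves room for large pools made entirely of heavily
tested objects. The last result shows that such pools are very rare.

\begin{prop}\label{p:cap}
For an integer $K\ge1$, put
\begin{equation}
  \varepsilon_K=\frac{e}{Kp}\exp\left\{-p^2\left(q^{-K}-1\right)\right\}.
\end{equation}
In every optimal scheme, the expected number of pools with more than $K$ objects
is at most $N\varepsilon_K$. Moreover,
\begin{equation}\label{e:cap}
  V(N)\le V_K(N)\le V(N)+N\varepsilon_K .
\end{equation}
\end{prop}

\section{Concluding remarks}\label{s:conclusions}

Our upper bounds are explicit. For example, $K_0(0.3)=7$, $K_0(0.2)=14$ and
$K_0(0.1)=43$. For comparison, the best nested scheme for an infinite population
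starts from pools of sizes $2$, $3$ and $7$, respectively.

One consequence is a cut-off point for each pool size, in the spirit of Theorem
\ref{t:ungar}. For $k\ge2$, let $p_k$ be the supremum of those $p$ for which some
optimal scheme, for some $N$, starts with a pool of at least $k$ objects. Then
\begin{equation}
  1-2^{-1/k}\le p_k\le(1+o(1))\frac{\ln k}{k}\qquad(k\to\infty).
\end{equation}
The upper bound follows from \eqref{e:first}. The lower one follows from
\eqref{e:swap} below, which shows that $k_{opt}(N,p)=N$ whenever $q^N>1/2$.

Another consequence concerns test kits that limit the pool size. Given
$\varepsilon\in(0,1)$, take
\begin{equation}
  K=\left\lceil\frac1p\ln\left(1+\frac1{p^2}\ln\frac{eN}{\varepsilon}\right)\right\rceil .
\end{equation}
Then $N\varepsilon_K\le\varepsilon$. Hence an optimal scheme respects the limit $K$
throughout with probability at least $1-\varepsilon$, and imposing this limit
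costs at most $\varepsilon$ expected tests for the whole population. For fixed $p$
and $\varepsilon$, this $K$ is $O(\ln\ln N)$.

The proof of Proposition \ref{p:pool} uses independence but not the equality of
the probabilities. If object $j$ is bad with probability $p_j=1-q_j\in(0,1)$, the
same three steps give
$\prod_{j\in G}q_j^{-1}\le q_i^{-1}+mp_i^{-1}+p_i^{-2}$ for every pool $G$ of an
optimal scheme and every $i\in G$ tested $m$ times before.

Two questions remain open. We expect that the lower bound in \eqref{e:first} has
the true order, but we have not removed the factor $\ln(1/p)$ from the upper one.
We also do not know whether the dependence on $m$ in \eqref{e:main} is needed,
that is, whether \emph{all} pools of optimal schemes are bounded in terms of $p$
alone.

\appendix
\section{Proofs}\label{a:proofs}

Every value of $X$ has a positive probability. Hence the part of an optimal scheme
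below any node is optimal for the conditional law of $X$ at that node. We
repeatedly compare this part with other continuations. These may use random
choices, dummy objects known to be good, and tests with known results, since none
of these devices can lower the minimal expected number of tests.

\medskip\emph{Proof of Proposition \ref{p:pool}.} For $k=1$ there is nothing to
prove, so let $k\ge2$. Denote the pool by $G$ and the object tested $m$ times by
$i$. Let $J$ be the set of uncleared objects outside $G$. For $Y\subseteq J$, put
$\mu(Y)=p^{|Y|}q^{|J|-|Y|}$. For $x\subseteq G$, put
\begin{equation*}
  \U_x=\{Y\subseteq J:\ x\cup Y\text{ meets every earlier positive pool}\}.
\end{equation*}
The families $\U_x$ increase with $x$. We abbreviate $\U_0=\U_\varnothing$ and
$\U_1=\U_{\{i\}}$. Both are nonempty, because $G$ can test negative.

At the node considered, the possible values of $X$ are the sets $x\cup Y$ with
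$Y\in\U_x$. Their probabilities are proportional to the weights
$p^{|x|}q^{k-|x|}\mu(Y)$. By the \emph{cost} of a continuation we mean the sum,
with these weights, of the numbers of tests that it performs.

For a family $\Cl$ of subsets of $J$, let $W(\Cl)$ be the minimum of
$\sum_{Y\in\Cl}\mu(Y)T(Y)$ over the testing trees on $J$ that separate the members
of $\Cl$, where $T(Y)$ is the number of tests performed on $Y$. If a tree on
$G\cup J$ separates the sets $x\cup Y$, $Y\in\Cl$, for a fixed $x$, then its number
of tests $T'$ satisfies
\begin{equation}\label{e:fix}
  \sum_{Y\in\Cl}\mu(Y)T'(x\cup Y)\ge W(\Cl).
\end{equation}
Indeed, one obtains a tree on $J$ by declaring the pools that meet $x$ positive
and deleting $G$ from the other pools. (Running a scheme on objects that are
merely declared bad is a device we take from monotonicity arguments, cf.\
\cite{yh-mono}.)

The tests that follow a negative result of $G$ have the cost $q^kW(\U_0)$. Let
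$\Sp$ be the subtree that follows a positive result, let $T_+$ be its number of
tests, and put
\begin{equation}\label{e:R}
  R=\sum_{Y\in\U_1}\mu(Y)T_+(Y\cup\{i\})-W(\U_1).
\end{equation}
We show that $R$ must be small, for otherwise it would pay to shrink $G$, and that
$R$ must be large, for otherwise it would pay to postpone the test of $G$.

\smallskip\emph{Step 1: shrinking the pool.} We remove one object from the pool, as
in \cite{ungar,yh-nested}. Test $G\setminus\{i\}$ instead of $G$. If the result is
positive, run $\Sp$. If it is negative, test $i$ and then determine $Y$ optimally.
This changes the cost only for $x=\varnothing$ and $x=\{i\}$, and the change equals
\begin{equation*}
  q^k\mu(\U_0)+pq^{k-1}\bigl(\mu(\U_1)-R\bigr).
\end{equation*}
It is nonnegative by optimality. Since $\U_0\subseteq\U_1$, we get
\begin{equation}\label{e:step1}
  R\le\mu(\U_1)/p .
\end{equation}

\smallskip\emph{Step 2: running $\Sp$ when $G$ is good.} The tree $\Sp$ can be
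followed even if $X\cap G=\varnothing$. Call the \emph{short run} the run of $\Sp$
that is interrupted as soon as a pool containing $i$ tests negative, and that
otherwise goes on to a leaf. For $Y\in\U_0$, let $\tau(Y)$ be the number of tests
in the short run on $X=Y$. Partition $\U_0$ into classes $\Cl_1,\Cl_2,\dots$
according to the node at which this run ends, and put
\begin{equation*}
  D=\sum_{Y\in\U_0}\mu(Y)\tau(Y)+\sum_lW(\Cl_l)-W(\U_0).
\end{equation*}
We claim that
\begin{equation}\label{e:step2}
  D\le R+m\mu(\U_1).
\end{equation}

The results on $Y$ and on $Y\cup\{i\}$ can differ only for a pool that contains
$i$ and is negative on $Y$. Therefore the first $\tau(Y)$ pools used by $\Sp$ on
these two sets are the same. After these tests, all the sets $Y\cup\{i\}$ with
$Y\in\Cl_l$ are at one node of $\Sp$, and the subtree below it separates them. We
apply \eqref{e:fix} to each of these subtrees, and also to $\Sp$ with the family
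$\U_1\setminus\U_0$. This gives
\begin{equation*}
  R+W(\U_1)\ge D+W(\U_0)+W(\U_1\setminus\U_0).
\end{equation*}
On the other hand, a set $Y\in\U_1$ belongs to $\U_0$ exactly when it meets
$P\cap J$ for each of the $m$ earlier pools $P$ containing $i$. This can be decided
by $m$ tests, so
\begin{equation*}
  W(\U_1)\le m\mu(\U_1)+W(\U_0)+W(\U_1\setminus\U_0).
\end{equation*}
The last two inequalities yield \eqref{e:step2}.

\smallskip\emph{Step 3: postponing the test.} Consider the continuation that omits
the test of $G$, performs the short run, and then proceeds as follows.
\begin{itemize}
\item[(a)] If the run was interrupted, test $G$. If the result is positive, resume
$\Sp$. If it is negative, determine $Y$ optimally within its class $\Cl_l$.
\item[(b)] If the run was not interrupted, it has reached a leaf of $\Sp$, which
names a set $Z$. If $Z\cap G\ne\{i\}$, stop. If $Z\cap G=\{i\}$, test $G$ and stop.
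\end{itemize}
We check that $X$ is identified in case (b). The object $i$ is uncleared, so
$X\cup\{i\}$ is consistent with all the results obtained. This set meets $G$, and
$\Sp$ is correct on such sets. Hence $X\cup\{i\}=Z$. If $Z\cap G\ne\{i\}$, then
$X$ itself meets $G$, and so $X=Z$. Otherwise, the test of $G$ decides between $Z$
and $Z\setminus\{i\}$.

If $X$ meets $G$, the new continuation performs the same tests as the old one in a
different order, except that it saves the test of $G$ when $i\in x$ and
$x\ne\{i\}$. For these $x$ we have $\U_x\supseteq\U_1$, so the saving is at least
$p(1-q^{k-1})\mu(\U_1)$. On the sets $X$ that miss $G$, the cost grows by exactly
$q^kD$. By optimality and \eqref{e:step2},
\begin{equation}\label{e:step3}
  p(1-q^{k-1})\mu(\U_1)\le q^kD\le q^k\bigl(R+m\mu(\U_1)\bigr).
\end{equation}
Inserting \eqref{e:step1} and dividing by $pq^k\mu(\U_1)$, we obtain
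\eqref{e:main}. The case $m=0$ gives \eqref{e:K0}. \qed

\medskip\emph{Proof of the upper bound in Proposition \ref{p:first}.} Write
$k=k_{opt}$. We have to show that $q^{-k}\le q^{-1}+ep^{-1}\log_2(8/p)$. Put
$b=\lfloor1/p\rfloor$. The function $t\mapsto bt(1-t)^{b-1}$ increases on $[0,1/b]$,
and $p>1/(b+1)$. Hence
\begin{equation}\label{e:b}
  q^{b-1}\ge bpq^{b-1}\ge\left(\frac b{b+1}\right)^b>\frac1e .
\end{equation}
This settles the case $k<b$, so let $k\ge b$.

To classify $b$ objects, one can test all the unclassified ones together, locate a
bad object by halving if the result is positive, and repeat. Thus
\begin{equation}\label{e:Vb}
  V(b)\le1+bp\bigl(1+\lceil\log_2b\rceil\bigr)\le\log_2(8/p).
\end{equation}

We use the notation of the previous proof at the root. There $m=0$, and every
$\U_x$ consists of all the subsets of $J$. For a nonempty $x\subseteq G$, put
\begin{equation*}
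  R(x)=\sum_{Y\subseteq J}\mu(Y)T_+(x\cup Y)-V(N-k).
\end{equation*}
By \eqref{e:fix}, $R(x)\ge0$. Fix $B\subseteq G$ with $|B|=b$ and consider the
following scheme. Test $G\setminus B$. If the result is positive, run $\Sp$. If it
is negative, classify $B$ and $J$ separately and optimally. The number of tests
changes only when $G\setminus B$ is good. Comparing the conditional expectations
on this event, we get
\begin{equation*}
  \sum_{\varnothing\ne x\subseteq B}p^{|x|}q^{b-|x|}R(x)\le V(b).
\end{equation*}
Keep only the singletons in this sum. By \eqref{e:b} and \eqref{e:Vb}, some
$i\in B$ has $R(\{i\})\le e\log_2(8/p)$. For this $i$, inequality \eqref{e:step3}
reads $p(1-q^{k-1})\le q^kR(\{i\})$, and the bound follows. \qed

\medskip
The lower bound requires two lemmas. The first says that the number of tests of an
optimal scheme is close in $L^2$ to the information content of $X$.

\begin{lem}\label{l:red}
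Let $X$ be a random subset of a finite set with an arbitrary law $\pi$, and put
$\iota=-\log_2\pi(X)$. Let $T$ be the number of tests of a scheme that identifies
$X$ with the smallest expected number of tests. Then
$\|T-\iota\|_2\le8\bigl\||X|+1\bigr\|_2$.
\end{lem}

\begin{proof}
Put $Q=2|X|+2$. We first note that, under any law, some scheme has an expected
number of tests at most $\Mean\iota+\Mean Q$. We use the theorem of Gilbert and
Moore \cite{gm}: a random variable $\zeta$ with finitely many real values and
entropy $H$ bits can be determined by questions of the form ``is $\zeta\le t$?''
whose expected number is at most $H+2$. Order the objects and find the bad ones
from left to right. In each round, let $\zeta$ be the position of the next bad
object, or the position just past the end if there is none. A question of the
above form is then one group test. There are $|X|+1$ rounds, so the claim follows
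from the chain rule for entropy.

Now consider the optimal scheme. Let $a_t$ be the conditional probability, given
the earlier results, that test $t$ is positive. With $h$ denoting the binary
entropy, put $r_t=1-h(a_t)\ge0$ for $t\le T$ and $r_t=0$ for $t>T$. Put
$A=\sum_tr_t$. The variable $\iota$ is the sum of the negative logarithms of the
conditional probabilities of the observed results. Hence $T-\iota=A+M$, where $M$
is a sum of martingale differences with conditional variances
\begin{equation*}
  a_t(1-a_t)\log_2^2\frac{a_t}{1-a_t}\le\frac{(2a_t-1)^2}{\ln^22}\le
  \frac{2r_t}{\ln2}\le3r_t .
\end{equation*}
Here we used $\sqrt{uv}\,|\ln(u/v)|\le|u-v|$ and Pinsker's inequality. Thus
$\Mean M^2\le3\Mean A$.

At the node of test $t$, the conditional mean of $\sum_{u\ge t}r_u$ is the
expected number of remaining tests minus the entropy of the conditional law of
$X$. By optimality and the first paragraph, it does not exceed the conditional
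mean of $Q$. In particular, $\Mean A\le\Mean Q$. Since $r_t$ is determined by the
node, we also get, as in Garsia's inequality \cite{garsia},
\begin{equation*}
  \Mean A^2\le2\Mean\sum_tr_t\sum_{u\ge t}r_u\le2\Mean(AQ).
\end{equation*}
So $\|A\|_2\le2\|Q\|_2$. Finally, $Q\ge2$ gives
$\|M\|_2\le\sqrt{3\Mean Q}\le2\|Q\|_2$.
\end{proof}

From now on, all constants denoted by $C$ or implied by $O(\cdot)$ are absolute,
and $C$ may change from line to line. The second lemma says that, after a random
relabelling, an optimal scheme charges a nearly fixed price $\kappa$ for each
additional bad object.

\begin{lem}\label{l:price}
Let $k\ge1$, $kp\le1/10$ and $np\ge2$. Consider an optimal scheme for a population
of $n$ binomial objects, possibly together with an independent contaminated set of
size $k$. Let $T$ be its number of tests. There is a real number $\kappa$ with the
following property.

Replace $a\le n$ of the binomial objects by $a$ objects that have an arbitrary
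joint law and are independent of the rest of the population. Suppose that the
number $S$ of bad objects among them satisfies $\Mean\binom Sj\le\sigma^j/j!$ for
all $j\ge1$, and that $\beta=\sigma+ap\le5$. Arrange the resulting $n$ objects in a
uniformly random order and run the scheme. Then the expected number of tests is
\begin{equation}\label{e:price}
  \Mean T+\kappa(\Mean S-ap)+O(\beta^2).
\end{equation}
\end{lem}

\begin{proof}
Let $X_l$ indicate that position $l\in\{1,\dots,n\}$ holds a bad object. We use the
standard orthogonal expansion for a product measure (see \cite{odonnell}, Ch.~8).
Put
\begin{equation*}
  e_j=\sum_{|B|=j}\ \prod_{l\in B}\frac{X_l-p}{pq},\qquad 0\le j\le n .
\end{equation*}
Under the binomial law, these functions form an orthogonal basis of the symmetric
functions, and $\Mean e_j^2=\binom nj(pq)^{-j}$. The new law of $(X_1,\dots,X_n)$
is symmetric, so its density with respect to the binomial law is
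\begin{equation*}
  L=\sum_{j=0}^ng_j\binom nj^{-1}e_j ,
\end{equation*}
where $g_j$ is the mean of $(pq)^je_j$ under the new law. In other words, $g_j$ is
the coefficient of $z^j$ in the new mean of $\prod_l(1+z(X_l-p))$. Each remaining
binomial object contributes the factor $1$ to this mean, so
\begin{equation*}
  \sum_jg_jz^j=\Mean\left[(1+qz)^S(1-pz)^{a-S}\right].
\end{equation*}
Hence $g_0=1$ and $g_1=\Mean S-ap$. A comparison of coefficients with
$e^{\sigma z}e^{apz}$ gives $|g_j|\le\beta^j/j!$.

Write $L=1+g_1e_1/n+L'$ and put $u=e\beta^2/(npq)$, which is bounded by an absolute
constant. Using $\binom nj\ge(n/j)^j$ and $j^j\le e^jj!$, we obtain
\begin{equation*}
  \Mean (L')^2=\sum_{j=2}^ng_j^2\binom nj^{-1}(pq)^{-j}
  \le\sum_{j\ge2}\frac{u^j}{j!}=O(u^2).
\end{equation*}
Let $\iota$ be as in Lemma \ref{l:red}. It is the sum of an affine function of
$X_1+\dots+X_n$ and a function of the contaminated set, if there is one. Both
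terms are orthogonal to $L'$. The number of bad objects in a contaminated set is
stochastically at most $1+\mathrm{Bin}(k,p)$, as one sees by revealing its first
bad object. So $\bigl\||X|+1\bigr\|_2=O(np)$, and Lemma \ref{l:red} gives
\begin{equation*}
  |\Mean(TL')|=|\Mean((T-\iota)L')|=O(np\cdot u)=O(\beta^2).
\end{equation*}
The expected number of tests under the new law is $\Mean(TL)$. Thus \eqref{e:price}
holds with $\kappa=\Mean(Te_1)/n$.
\end{proof}

\emph{Proof of the lower bound in Proposition \ref{p:first}.} Suppose that the
first pool $G$ has size $k<N$. Put
\begin{equation*}
  n=N-k,\qquad s=kp,\qquad\delta=1-q^k .
\end{equation*}
We have to bound $s$ from below by an absolute constant, so we may assume that
$s\le1/10$. Then $p\le1/10$ and $0.95s\le\delta\le s$. The expected number of bad
objects in a contaminated set of size $k$ is $\nu=s/\delta\ge1$.

Let $V^+(n)$ be the minimal expected number of tests for $n$ binomial objects
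together with an independent contaminated set of size $k$. By \eqref{e:fix},
$V^+(n)\ge V(n)$. Since it is optimal to start with $G$,
\begin{equation}\label{e:root}
  V(n+k)=1+(1-\delta)V(n)+\delta V^+(n).
\end{equation}

\smallskip\emph{Step 1: small populations.} Let $G'$ be the pool tested after a
negative result of $G$. Modify the scheme by testing $G\cup G'$ first, and by
testing $G$ only if this test is positive. This saves one test when $G\cup G'$ is
good, loses one when $G$ contains a bad object, and changes nothing otherwise.
Hence, with no assumption on $s$,
\begin{equation}\label{e:swap}
  1-q^k\ge q^{|G\cup G'|}\ge q^N .
\end{equation}
If $np<2$, then $Np<2.1$ and $s\ge q^N\ge0.9^{21}>1/10$, a contradiction. So
$np\ge2$. In particular, $n>k$, and Lemma \ref{l:price} applies. Fix optimal
schemes attaining $V(n)$ and $V^+(n)$, and let $\kappa$ and $\kappa^+$ be their
prices.

\smallskip\emph{Step 2: removing and adding $k$ objects.} Replace $k$ binomial
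objects by dummy good ones. Lemma \ref{l:price} with $a=k$ and $S=0$ gives
\begin{equation}\label{e:remove}
  V(n-k)\le V(n)-\kappa s+Cs^2,\qquad V^+(n-k)\le V^+(n)-\kappa^+s+Cs^2 .
\end{equation}
To classify $n+k$ objects, join $2k$ of them into $k$ pairs and treat each pair as
one object in the scheme for $V(n)$. Afterwards, test both members of each bad
pair individually. These last tests number at most $4s$ on average. Lemma
\ref{l:price} applies with $a=k$, $S\sim\mathrm{Bin}(k,1-q^2)$ and $\sigma=2s$, and
here $\Mean S-ap=qs$. Thus $V(n+k)\le V(n)+\kappa qs+Cs$. Since $V(n+k)\ge V(n)$,
we have $\kappa\ge-C$. Consequently,
\begin{equation}\label{e:add}
  V(n+k)\le V(n)+\kappa s+Cs .
\end{equation}
Together with \eqref{e:root}, this yields
\begin{equation}\label{e:plus}
  V^+(n)\le V(n)+\kappa\nu+C .
\end{equation}

\smallskip\emph{Step 3: comparing the two prices.} We show that
\begin{equation}\label{e:prices}
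  \kappa-\kappa^+\le C/s .
\end{equation}
Put $r=\lceil1/s\rceil$, so that $r\ge10$, $1\le rs\le1.1$ and $rk\le n$. Given $n$
binomial objects, test $r$ disjoint pools of size $k$. Let $\mathcal A$ be the
event that exactly three of them are positive. Since $0.95\le r\delta\le1.1$, the
probability $\Prob(\mathcal A)=\binom r3\delta^3(1-\delta)^{r-3}$ is bounded from
below by a positive absolute constant.

One way to continue is to ignore these results and to run the scheme for $V(n)$ on
the objects taken in a random order. In total, this takes $r+V(n)$ tests on
average. Given $\mathcal A$, the $rk$ tested objects consist of three independent
contaminated sets and of good objects. Their number of bad objects $S$ is
stochastically at most $3+\mathrm{Bin}(3k,p)$, so
$\Mean\binom Sj\le(3+3s)^j/j!$. By Lemma \ref{l:price} with $a=rk$, the
conditional expected number of tests in this continuation, given $\mathcal A$, is
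\begin{equation*}
  V(n)+\kappa(3\nu-rs)+O(1).
\end{equation*}

On $\mathcal A$, we can use the scheme for $V^+(n)$ instead. One positive pool
serves as its contaminated set. The other $n-k$ objects and $k$ dummy good objects
fill its $n$ binomial positions in a random order. Again by Lemma \ref{l:price}
with $a=rk$, the conditional expected number of tests is
\begin{equation*}
  V^+(n)+\kappa^+(2\nu-rs)+O(1).
\end{equation*}
The scheme modified in this way still needs at least $V(n)$ tests on average. In
view of \eqref{e:plus}, this means that
\begin{equation*}
  0\le r+\Prob(\mathcal A)\bigl(C-(\kappa-\kappa^+)(2\nu-rs)\bigr).
\end{equation*}
As $2\nu-rs\ge0.9$ and $r\le1.1/s$, inequality \eqref{e:prices} follows.

\smallskip\emph{Step 4: doubling the first pool.} Return to the $n+k$ objects. Let
$G''$ be a set of $k$ objects disjoint from $G$. Test $G\cup G''$, then test $G$ if
the result is positive, and then continue optimally. If $G$ is positive, the
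objects of $G''$ are binomial again. Therefore
\begin{equation*}
  V(n+k)\le2-q^{2k}+\delta V^+(n)
  +q^k\bigl((1-\delta)V(n-k)+\delta V^+(n-k)\bigr).
\end{equation*}
We substitute \eqref{e:root} on the left and divide by $q^k$. Since
$q^{-k}-q^k=O(s)$, this gives the first line below. The second line follows from
\eqref{e:remove} and \eqref{e:prices}, the third from \eqref{e:root}, and the
fourth from \eqref{e:add}:
\begin{align*}
  V(n)&\le(1-\delta)V(n-k)+\delta V^+(n-k)+Cs\\
      &\le(1-\delta)V(n)+\delta V^+(n)-\kappa s+Cs\\
      &=V(n+k)-1-\kappa s+Cs\\
      &\le V(n)-1+Cs .
\end{align*}
Hence $s\ge1/C$, as required. \qed

\medskip\emph{Proof of Proposition \ref{p:cap}.} Fix an optimal scheme, and let
$M_i$ be the number of tested pools that contain object $i$. We first show that
\begin{equation}\label{e:tail}
  \Mean(M_i-j)_+\le q^j/p,\qquad j=0,1,2,\dots
\end{equation}
Let $v$ be a node at which $i$ is tested for the $(j+1)$-th time. We identify $v$
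with the event that it is reached. Since $i$ is uncleared at $v$, the set
$X\cup\{i\}$ reaches $v$ whenever $X$ does. Hence $\Prob(v)\le\Prob(v\mid i\in X)$.

At $v$, one could first test $i$ alone and then, if $i$ is bad, skip all the pools
containing it. This cannot be an improvement, so
$\Mean\bigl[(M_i-j)\Un_v\Un_{\{i\in X\}}\bigr]\le\Prob(v)$. Put
$\alpha_j=\Mean[(M_i-j)_+\mid i\in X]$. Summation over $v$ gives
\begin{equation*}
  p\,\alpha_j\le\Prob(M_i>j)\le\Prob(M_i>j\mid i\in X)=\alpha_j-\alpha_{j+1}.
\end{equation*}
It follows that $\alpha_0\le1/p$, that $\alpha_{j+1}\le q\alpha_j$, and that
$\Mean(M_i-j)_+=\sum_{l\ge j}\Prob(M_i>l)\le\alpha_j$. This proves \eqref{e:tail}.

Let $j$ be the smallest nonnegative integer with $j\ge p(q^{-K}-1)-1/p$. By
Proposition \ref{p:pool}, every member of a pool with more than $K$ objects has
been tested at least $j$ times before. The sum of the sizes of all such pools is
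therefore at most $\sum_i(M_i-j)_+$. By \eqref{e:tail}, its expectation is at most
\begin{equation*}
  Nq^j/p\le Ne^{-pj}/p\le NK\varepsilon_K .
\end{equation*}
This proves the first claim. Finally, a test of a pool of size $k>K$ can be
replaced by tests of $\lceil k/K\rceil$ parts of size at most $K$. This adds fewer
than $k/K$ tests, and \eqref{e:cap} follows. \qed

\end{document}
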